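# Estimating the Central Mean Subspace from O(d) Samples, for Every Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Gaussian design in $\mathbb R^d$, efficient estimators of the index space of a multi-index model use $d^p$ samples. The exponent $p$ depends on the link function, and statistical query lower bounds show that it is unbounded. We prove that this barrier disappears on a large class of unknown designs, which includes the multivariate $t$, Cauchy and Laplace laws and requires no symmetry. On this class, semidefinite programming recovers the whole central mean subspace from $O(d)$ samples for *every* continuous link. For smooth links, a refinement using unlabeled data attains the minimax rate $\sqrt{d/n}$. The design condition is sharp among bounded reweightings of Gaussian scale mixtures: where it fails, no exponent suffices for statistical query algorithms.

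## 1. Introduction

Suppose that $(X,Y)\in\mathbb R^d\times\mathbb R$ follows the multi-index model
$$Y=f(U^\top X)+\varepsilon, \tag{1.1}$$
where $U\in\mathbb R^{d\times k}$ has orthonormal columns and $k<d$ is fixed. The link $f$, the noise law and the design $P_X$ are unknown. We wish to estimate the central mean subspace (CMS) $\mathrm{col}(U)$.

Yuan, Xu, Kpotufe and Hsu [1] gave a tractable estimator that recovers the whole CMS with error $C_d\,n^{-1/2}$, for known designs with Gaussian or heavier tails. For a polynomial link of degree $r$ and a Gaussian design, their prefactor is $C_d\propto d^r$. Counting parameters suggests $C_d\propto\sqrt d$. This leads to the question studied here:

> Are there natural designs under which a tractable estimator needs only $O(d)$ samples, whatever the link?

The Gaussian design is not one of them [6]. We show that many heavier-tailed designs are, and that the estimator does not have to know the design.

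### 1.1. Prior Theoretical Works

*Inverse and forward regression.* SIR [2] and SAVE [3] require linearity conditions on $P_X$, and for some links they miss directions. MAVE [4] and structural adaptation [5] are exhaustive, but they start from smoothing in $d$ dimensions. The expected smoothed gradient outer product (ESGOP) [1] replaces that smoothing by importance weights computed from the design density.

*Gaussian designs.* Here efficient estimation takes about $d^{\max(1,k^\star/2)}$ samples, where $k^\star$ is the generative (leap) exponent of the model [6, 7]; see also [8]. Smooth links can have arbitrarily large $k^\star$ [6]. Nearly linear sample sizes are known for polynomial links [9]. They are also known for links that are generic in a suitable sense, namely after a random shift [10] or a generic linear change of variables [7].

*Other designs.* For spherically symmetric designs, harmonic analysis gives a link-by-link description of the exponent [11, 12]. For log-concave designs, [13] gives robust learners for broad families of multi-index models. We know of no earlier $O(d)$ guarantee for all links over a class of unknown, non-symmetric designs.

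| Method | Design | Links | Guarantee |
|---|---|---|---|
| ESGOP [1] | known density | differentiable | error $C_dn^{-1/2}$; $C_d\propto d^r$ for Gaussian $X$ and degree $r$ |
| [9] | Gaussian | polynomial | $n=\tilde O(d)$ |
| [7] | Gaussian | general | $n\approx d^{\max(1,k^\star/2)}$ |
| [12] | spherical | general | exponent depends on the link |
| Theorem 3.3 | unknown, thick | all continuous | $n=O(d)$ |
| Theorem 3.5 | unknown, heavy marginals | bounded superlevel set | $n=O(d)$ |

*Borrowed ideas.* Differences of pairs were used for dimension reduction in contour regression [14], and semidefinite metric learning goes back to [15]. Reading the subspace off a label-filtered second moment appears in [9, 16]. We also use the Fantope relaxation [17], the small-ball method [18] and conditionally centered estimating equations [19]. The lower bounds follow the correlation argument of [20] and the moment matching of [21], with a periodic construction in the spirit of [22].

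### 1.2. Detailed Contributions

We call a design *thick* if it has full support in a dimension-free sense (Definition 3.1).

1. Under any thick design and for any continuous link, a constant number of semidefinite programs recover the CMS and its dimension from $O(d)$ samples (Theorem 3.3).
2. For links with a bounded superlevel set, it is enough that the $(k+1)$-dimensional marginals have heavier tails than every Gaussian (Theorem 3.5).
3. For $C^2$ links and regular marginals, either estimate can be refined to error $O(\sqrt{d/n}+(\log N/N)^{1/k})$ using $N\ge n$ unlabeled points (Theorem 3.6). If the design can be sampled, the prefactor is the optimal $C_d\propto\sqrt d$.
4. Thickness, the strictness of the tail condition, and independence of the noise are each needed: without them there are instances that are hard for every exponent (Theorem 3.8).

The constants are free of $d$ but can be very large. We make no claim about practical performance.

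### 1.3. Outline of the Paper

Section 2 fixes notation and the model. Section 3 states the results, and Section 4 proves them.

## 2. Preliminaries

### 2.1. Notations

We write $|x|$ for the Euclidean norm and $B_\rho$ for the closed ball of radius $\rho$ at the origin. For $M\succeq0$, let $\|x\|_M=(x^\top Mx)^{1/2}$. Let $P_\perp=I-UU^\top$. For an orthonormal frame $\hat U\in\mathbb R^{d\times k}$, the error is
$$\mathrm{dist}(\hat U,U)=\min_{O^\top O=I_k}\|\hat UO-U\|_F\ \le\ \sqrt2\,\|P_\perp\hat U\|_F=\|\hat U\hat U^\top-UU^\top\|_F .$$
It dominates the operator-norm distance used in [1].

Constants $c,C$ and tuning parameters may depend on $k$ and on the quantities named in the assumptions. They never depend on $d$, $n$, $N$ or $U$, unless this is displayed.

### 2.2. Central Mean Subspace

**Assumption 1 (Noise).** The noise $\varepsilon$ is independent of $X$, and $\mathbb Ee^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

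**Assumption 2 (Link).** The link $f$ is continuous, and there is no direction along which it is everywhere constant.

For a fully supported design, the second condition says only that $\mathrm{col}(U)$ is the CMS. We quantify the assumption in two ways. First, let $\mathrm{osc}(r,\rho)$ bound $|f(z)-f(z')|$ over $z,z'\in B_\rho$ with $|z-z'|\le r$, and tend to $0$ with $r$. Second, let $\tau>0$ and $R\ge1$ be such that
$$\text{for each unit }\eta\in\mathbb R^k\text{ there are }z,z'\in B_R\text{ with }z-z'\in\mathbb R\eta\text{ and }f(z)-f(z')\ge\tau. \tag{2.1}$$
Such $\tau$ and $R$ exist because the condition $f(z'+t\eta)>f(z')$ is open in $\eta$ and the sphere is compact. The growth of $f$ is unrestricted.

## 3. Main Results

### 3.1. Thick Designs

**Definition 3.1.** Let $\kappa:(0,\infty)^2\to(0,1]$. The design $P_X$ is *$\kappa$-thick* if
$$\mathbb P(\|X-x\|_A\le r)\ge\kappa(r,\rho)\qquad\text{for all } r,\rho>0,\ x\in B_\rho,\ A\succeq0\text{ with }\operatorname{tr}A\le1 .$$

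In a fixed dimension this is the same as full support. The definition matters when one $\kappa$ serves for all $d$. The standard Gaussian fails this requirement, as one sees by taking $A=I/d$, because its mass lies in a thin shell. A random scale factor changes the picture.

**Proposition 3.2 (Examples).** Let $X=S(Z+G)$, where $G\sim N(0,I_d)$ is independent of $(S,Z)$, the scalar $S>0$ has a fixed law, and $\mathbb E[ZZ^\top\mid S]\preceq K^2I$ with $K\geq1$.

(i) If $0\in\operatorname{supp}S$, then $P_X$ is thick, with
$$\kappa(r,\rho)=\tfrac12\,\mathbb E\big[e^{-\rho^2/(2S^2)};\ S\le r/(2K+2)\big].$$

(ii) Every $j$-dimensional orthogonal projection of $X$ has, at each $y$, density at least
$$\tfrac34e^{-4jK^2}\,\mathbb E\big[(2\pi S^2)^{-j/2}e^{-|y|^2/S^2}\big].$$

Taking $Z$ Gaussian gives the multivariate $t$, Cauchy and Laplace laws with any well-conditioned scatter matrix. In general $Z$ is arbitrary, so no linearity condition need hold. Thickness also passes from $Q$ to every $P_X\ge cQ$. Thus 99% of the covariates may come from any distribution at all, even one chosen with knowledge of $U$ and $f$.

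### 3.2. Estimation of the CMS

We look for a metric of small trace in which points with different responses are far apart. Split $2n$ observations into pairs $(X_i,Y_i),(X_i',Y_i')$, and set
$$q_M(x,x')=\|x-x'\|_M^2+a\|x\|_M^2,\qquad \hat J(M)=\frac1n\sum_{i=1}^ne^{\lambda(Y_i-Y_i')}\big(1-q_M(X_i,X_i')\big)_+ .$$
The function $\hat J$ is convex and piecewise linear in $M$. With exponential weights, the unknown noise law enters $\mathbb E\hat J$ only as a constant factor.

> **Algorithm 1.** Input: $a,\gamma,T,\lambda,R$ and the data.
> 1. For each $t$ in a grid of $[0,T]$ that contains $T$ and has mesh at most $1/(\lambda\gamma)$, minimize $\hat J$ over $\{M\succeq0:\operatorname{tr}M\le t\}$.
> 2. Among these solutions, let $\hat M$ have the smallest value of $\hat F(M)=e^{\lambda\gamma\operatorname{tr}M}\hat J(M)$.
> 3. Return the eigenvectors $\hat U$ of $\hat M$ whose eigenvalues exceed $1/(10R^2)$.

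Step 1 solves $O(\lambda\gamma T+1)$ semidefinite programs, each with one $d\times d$ variable and $O(n)$ linear constraints. We use only that $\hat F(\hat M)\le3\hat F(M)$ for all $M\succeq0$ with $\operatorname{tr}M\le T$, which leaves room for numerical error.

Given a target accuracy $\epsilon\in(0,1]$, choose $\mu\ge1$ with $\mathrm{osc}(\mu^{-1/2},4\sqrt kR+1)\le\tau/4$, and put
$$T=4k\mu,\qquad \gamma=\frac\tau T,\qquad a=\frac1{4R^2T},\qquad \beta=\frac{\epsilon^2}{48R^2T},\qquad R_1=\frac{6R}{\sqrt a}.$$
Then choose $r_1\in(0,\beta/18]$ with $\mathrm{osc}(r_1,R_1+1)\le\beta\tau/2$, and put $\kappa_0=\kappa\big(r_1/(4\sqrt{T+k}),R_1\big)$.

**Theorem 3.3 (Main Result).** Let Assumptions 1 and 2 hold, and let $P_X$ be $\kappa$-thick. There is an absolute constant $C_0$ with the following property. If $\delta\in(0,1)$,
$$\lambda\ge\frac1{\beta\tau}\log\frac{288}{\beta\kappa_0^2}\qquad\text{and}\qquad n\ \ge\ C_0\,\frac{e^{4\lambda^2\sigma^2}\log(16/\kappa_0^2)}{\kappa_0^4\,\delta^2}\cdot d,$$
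then with probability at least $1-\delta$ Algorithm 1 returns exactly $k$ vectors, and $\mathrm{dist}(\hat U,U)\le\epsilon$.

**Remark 3.4 (Adaptivity).** The theorem assumes no moment of $X$. Among the inputs, only $\lambda$ depends on the design. The choice $\lambda=(\log(n/d))^{1/3}$ is consistent whenever $n/d\to\infty$, with no knowledge of $\kappa$ or $\sigma$. An upper bound on $k$ may replace $k$ in the tuning.

### 3.3. Heavy-Tailed Marginals

For localized links, thickness can be replaced by a tail condition on low-dimensional marginals.

**Assumption 3.**

(1) The link is measurable. For some level $y_0$, some $\tau>0$, $R\ge1$ and some ball $\mathcal B\subset B_R$, we have $f\ge y_0+\tau$ on $\mathcal B$ and $f\le y_0$ outside $B_R$.

(2) We have $\mathbb E|U^\top X|^2\le K^2$. For every unit $v\perp\mathrm{col}(U)$ and every $t>0$,
$$\mathbb P(U^\top X\in\mathcal B,\ |v^\top X|\ge t)\ge\pi(t),\qquad\text{where } t^{-2}\log\pi(t)\to0\text{ as }t\to\infty .$$

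Up to a change of sign, part (1) covers every continuous link that is coercive, and every nonzero continuous link that vanishes at infinity. By Proposition 3.2(ii), the tail condition in (2) holds for $X=S(Z+G)$ whenever $S$ is unbounded.

**Theorem 3.5.** Let Assumptions 1 and 3 hold, and let $\epsilon,\delta\in(0,1)$. Let $\hat U$ consist of the top $k$ eigenvectors of a solution of
$$\min_{0\preceq M\preceq I,\ \operatorname{tr}M=k}\ \frac1n\sum_{i=1}^ne^{\lambda Y_i}\big(\|X_i\|_M^2-R^2\big)_+ . \tag{3.1}$$
There are constants $\lambda$ and $C$, depending also on $\epsilon$ and $\delta$, such that if $n\ge Cd$ then $\mathrm{dist}(\hat U,U)\le\epsilon$ with probability at least $1-\delta$.

### 3.4. Upper-bound on Estimation Error

**Assumption 4 (Local Regularity).**

(1) The link is $C^2$, with a given bound on its $C^2$ norm over each ball.

(2) For all unit $v$, we have $\mathbb E|v^\top X|^3\le K^3$.

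(3) For each $\rho$, the law of every $(k+1)$-dimensional orthogonal projection of $X$ dominates $c_0(\rho)>0$ times Lebesgue measure on $B_\rho$.

Let $V_0$ be an initial frame with $\mathrm{dist}(V_0,U)\le\epsilon_0$, where $\epsilon_0$ is a small constant. Put
$$\Pi=I-V_0V_0^\top,\qquad \mathcal D=\{D:V_0^\top D=0,\ \|D\|_F\le2\epsilon_0\},\qquad Q=[-R,R]^k .$$
Let $\psi:Q\to\mathbb R^k$ be a crude estimate of the gradient of the link of $\tanh Y$. Section 4.5 specifies $\psi$, the step size $\alpha$, the cell widths $b_t$ and the batch sizes.

> **Algorithm 2.** Start from $D_0=0$. For $t=1,\dots,t_*$, use fresh labeled and unlabeled batches as follows.
> 1. Partition $Q$ into cubic cells $c$ of side $b_t$, and let $\psi_c$ be the value of $\psi$ at the center of $c$. Assign $x$ to the cell $c(x)$ containing $(V_0+D_{t-1})^\top x$, if there is one.
> 2. Let $\hat x_c$ be the mean of the unlabeled points assigned to $c$, or $0$ if there are none.
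> 3. Let $\hat\Psi$ be the labeled batch average of $\tanh(Y)\,\Pi(X-\hat x_{c(X)})\psi_{c(X)}^\top$, where unassigned points contribute $0$.
> 4. Let $D_t$ be the Frobenius projection of $D_{t-1}+\alpha\hat\Psi$ onto $\mathcal D$.
>
> Return an orthonormal basis $\hat U$ of $\mathrm{col}(V_0+D_{t_*})$.

**Theorem 3.6.** Let Assumptions 1, 2 and 4 hold, and suppose that either $P_X$ is thick or Assumption 3 holds. For every $\delta\in(0,1)$ there is a constant $C$ such that the following is true. Given $n\ge Cd$ labeled and $N\ge n$ unlabeled points, Algorithm 2, initialized by Theorem 3.3 or 3.5, satisfies with probability at least $1-\delta$
$$\mathrm{dist}(\hat U,U)\le C\left[\sqrt{\frac dn}+\Big(\frac{\log N}N\Big)^{1/k}\right].$$

**Remark 3.7 (Bound Optimality).** The first term dominates once $N/\log N\ge(n/d)^{k/2}$. When $n$ is proportional to $d$, it suffices to ignore the labels of half the sample.

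The order $\sqrt{d/n}$ is minimax by the usual argument. For a Lipschitz link and Gaussian noise, the Kullback–Leibler divergence between the samples generated by $U$ and $U'$ is $O(n\|U-U'\|_F^2)$. For large $d$, one tilts a column of $U$ by $c\sqrt{d/n}$ in $e^{cd}$ separated directions and applies Fano's inequality.

### 3.5. Instantiation for Gaussian Scale Mixtures

A statistical query (SQ) algorithm with tolerance $t$ may ask for $\mathbb E\phi(X,Y)$, for any $|\phi|\le1$, and receives the answer up to error $t$. Tolerance $t$ is the usual proxy for $t^{-2}$ samples.

Call a family $\{P_U\}$ of laws of $(X,Y)$ *$p$-hard* if the following holds for large $d$. Any SQ algorithm with tolerance $d^{-p}$ that achieves $\mathrm{dist}(\hat U,U)\le1/2$ with probability at least $1/2$, for every $U$, makes at least $e^{c\sqrt d}$ queries.

**Theorem 3.8.** Let $Q_S$ be the law of $SG$, with $S>0$ independent of $G\sim N(0,I_d)$. For every integer $p\geq1$ there is a $p$-hard family of each of the following kinds. In each case the link is smooth, bounded and independent of $d$.

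(a) The scale $S$ has any given law with $0\notin\operatorname{supp}S$. Here $k=1$, the noise is independent $N(0,1)$, and $\frac12Q_S\le P_X\le\frac32Q_S$.

(b) As in (a) with $S\equiv1$, and the link is also nonnegative and compactly supported.

(c) The scale $S$ has any given law. Here $k=2$, $P_X=Q_S$, $Y\in\{\pm1\}$ and $\mathbb E[Y\mid X]=f(U^\top X)$.

Part (a) shows that heavy tails alone do not handle all links. Part (b) shows that Theorem 3.5 has no SQ analogue at Gaussian tails. Part (c) shows that Assumption 1 cannot be relaxed to the conditionally sub-Gaussian noise allowed in [1].

Proposition 3.2 and Theorems 3.3 and 3.8(a) give a dichotomy.

**Corollary 3.9.** Consider unknown designs with $\frac12Q_S\le P_X\le\frac32Q_S$, under Assumption 1.

- If $0\in\operatorname{supp}S$, then for every continuous link the CMS is recovered to any fixed accuracy from $O(d)$ samples by semidefinite programming.
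- If $0\notin\operatorname{supp}S$, then for every $p$ some smooth link is $p$-hard.

## 4. Analysis

### 4.1. Proof of Proposition 3.2 (Examples)

For a symmetric set $E$, the inequality $\cosh\ge1$ gives $\mathbb P(G\in E+\theta)\ge e^{-|\theta|^2/2}\,\mathbb P(G\in E)$.

Condition on a value $S\le r/(2K+2)$. By Markov's inequality, $\|Z\|_A\le2K$ with probability at least $3/4$. Independently, $\|G-x/S\|_A\le2$ with probability at least $\frac34e^{-\rho^2/(2S^2)}$. On both events $\|X-x\|_A\le r$. This proves (i).

For an orthonormal frame $V\in\mathbb R^{d\times j}$, the density of $V^\top X$ at $y$ is
$$\mathbb E\big[(2\pi S^2)^{-j/2}\exp(-|y/S-V^\top Z|^2/2)\big].$$
Given $S$, we have $|V^\top Z|^2\le4jK^2$ with probability at least $3/4$. Since $|y/S-V^\top Z|^2/2\le|y|^2/S^2+|V^\top Z|^2$, this proves (ii). ∎

### 4.2. A Uniform Small-Ball Bound

We use two standard facts. First, consider sets defined by a fixed Boolean combination of boundedly many polynomial inequalities, of bounded degree in the point and in $s$ real parameters. Such a class has VC dimension $O(s)$ [23].

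Second, let $\mathcal C$ have VC dimension $O(s)$. Let $(W_i,\xi_i)$ be i.i.d., with $\xi_i\ge0$ independent of $W_i$ and $\mathbb E\xi_i=1$. The maximal inequality [24, Theorem 2.14.1], with envelope $\xi$, gives
$$\mathbb E\sup_{E\in\mathcal C}\Big|\frac1n\sum_i\xi_i\mathbf 1_E(W_i)-\mathbb P(W_1\in E)\Big|\le C\sqrt{\frac{s\,\mathbb E\xi_1^2}n}, \tag{4.1}$$
where $C$ is absolute.

The matrices $A$ in Definition 3.1 have order $d^2$ parameters. The next lemma shows that $O(d)$ samples nevertheless witness thickness for all of them at once.

**Lemma 4.1.** Let $P_X$ be $\kappa$-thick and let $\kappa_0=\kappa(r,\rho)$. Take $W_i=(X_i,X_i')$, with $\xi_i$ as above. Suppose that $n\ge C_0\,d\,\kappa_0^{-4}\log(16/\kappa_0^2)\,\delta^{-2}\,\mathbb E\xi_1^2$. Then with probability at least $1-\delta$ we have $\frac1n\sum_i\xi_i\le2$ and
$$\frac1n\sum_i\xi_i\,\mathbf 1\{\|X_i-x\|_A\le4r,\ \|X_i'-x'\|_A\le4r\}\ge\frac{\kappa_0^2}8$$
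for all $x,x'\in B_\rho$ and all $A\succeq0$ with $\operatorname{tr}A\le1$.

*Proof.* Let $j=\lceil4\log(16/\kappa_0^2)\rceil$. For $\Gamma\in\mathbb R^{d\times j}$ and $x,x'\in\mathbb R^d$, define
$$E_\Gamma=\{(w,w'):|\Gamma^\top(w-x)|\le2r,\ |\Gamma^\top(w'-x')|\le2r\}.$$
These sets have $(j+2)d$ parameters. By (4.1) and Markov's inequality, with probability at least $1-\delta$ the supremum in (4.1) over this class is at most $\kappa_0^2/4$. We work on this event. Taking $\Gamma=0$ gives $\frac1n\sum_i\xi_i\le2$.

Fix $A,x,x'$. Let $F_u$ be the set of $(w,w')$ with $\|w-x\|_A\le u$ and $\|w'-x'\|_A\le u$. Draw the columns of $\Gamma$ independently from $N(0,A/j)$. Then $|\Gamma^\top w|^2$ is distributed as $\|w\|_A^2\chi_j^2/j$. By Chernoff's bound, each of the events $\chi_j^2/j>4$ and $\chi_j^2/j<1/4$ has probability at most $e^{-j/4}\le\kappa_0^2/16$. Hence, pointwise,
$$\tfrac12\mathbf 1_{F_r}\le\mathbb E_\Gamma\mathbf 1_{E_\Gamma}\le\mathbf 1_{F_{4r}}+\kappa_0^2/16 .$$
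Thickness gives $\mathbb P(W_1\in F_r)\ge\kappa_0^2$. Therefore
$$\frac1n\sum_i\xi_i\mathbf 1_{F_{4r}}(W_i)\ \ge\ \mathbb E_\Gamma\,\mathbb P(W_1\in E_\Gamma)-\frac{\kappa_0^2}4-\frac{\kappa_0^2}8\ \ge\ \frac{\kappa_0^2}8 .\qquad∎$$

### 4.3. Proof of Theorem 3.3 (Main Theorem)

Let $C_\lambda=\mathbb Ee^{\lambda(\varepsilon-\varepsilon')}\ge1$ and $\xi_i=e^{\lambda(\varepsilon_i-\varepsilon_i')}/C_\lambda$. Then $\mathbb E\xi_i=1$ and $\mathbb E\xi_i^2\le e^{4\lambda^2\sigma^2}$. We work on the event of Lemma 4.1 with $r=r_1/(4\sqrt{T+k})$ and $\rho=R_1$. Note that $a\le1$ and $\beta\le1/8$.

For a $k\times k$ matrix $m\succeq0$, define $q_m$ on $\mathbb R^k\times\mathbb R^k$ by the same formula as $q_M$, and let
$$\omega(m)=\sup\{f(z)-f(z'):q_m(z,z')\le1\}.$$

*Step 1: an upper bound for matrices supported on the CMS.* A pair contributes to $\hat J(UmU^\top)$ only if $q_m(U^\top X_i,U^\top X_i')<1$. Hence
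$$\hat J(UmU^\top)\le2C_\lambda e^{\lambda\omega(m)}. \tag{4.2}$$

*Step 2: a lower bound for all matrices.* Let $M\succeq0$ with $\operatorname{tr}M\le T$, and put $m=U^\top MU$. Call $(z,z')$ *admissible* for $m$ if $z,z'\in B_{R_1}$ and $q_m(z,z')\le1/(1+\beta)$.

Given an admissible pair, apply Lemma 4.1 with $A=(M+UU^\top)/(T+k)$, $x=Uz$ and $x'=Uz'$. Every index $i$ counted there satisfies
$$\|X_i-Uz\|_M\le r_1,\qquad|U^\top X_i-z|\le r_1,$$
and likewise for $X_i'$ and $z'$. The function $\sqrt{q_M}$ is a seminorm on $\mathbb R^{2d}$, and $q_M(Uz,Uz')=q_m(z,z')$. So
$$\sqrt{q_M(X_i,X_i')}\le(1+\beta)^{-1/2}+3r_1\le1-\beta/6 .$$
By the choice of $r_1$, we also have $f(U^\top X_i)-f(U^\top X_i')\ge f(z)-f(z')-\beta\tau$. Summing over these indices gives
$$\hat J(M)\ge\frac{\beta\kappa_0^2}{48}\,C_\lambda\,e^{\lambda(f(z)-f(z')-\beta\tau)}. \tag{4.3}$$
Apart from the trace constraint, this bound depends on $M$ only through $U^\top MU$.

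Let $\hat m=U^\top\hat MU$. Insert (4.2) and (4.3) into $\hat F(\hat M)\le3\hat F(Um'U^\top)$, take logarithms, and use the lower bound on $\lambda$. We obtain
$$f(z)-f(z')+\gamma\operatorname{tr}\hat M\ \le\ \omega(m')+\gamma\operatorname{tr}m'+2\beta\tau \tag{4.4}$$
for every $(z,z')$ admissible for $\hat m$ and every $m'\succeq0$ with $\operatorname{tr}m'\le T$.

*Step 3: exhaustiveness.* Take $m'=\mu I_k$. If $q_{m'}(z,z')\le1$, then $|z-z'|\le\mu^{-1/2}$ and $|z|\le(a\mu)^{-1/2}=4\sqrt kR$. Thus $\omega(m')\le\tau/4$. Since $\gamma\operatorname{tr}m'=\tau/4$, the right side of (4.4) is at most $3\tau/4$.

The admissible pair $(0,0)$ now gives $\operatorname{tr}\hat M\le3T/4$. Moreover, no pair from (2.1) can be admissible. For every unit $\eta$, the corresponding pair therefore satisfies
$$\tfrac34<q_{\hat m}(z,z')\le4R^2\,\eta^\top\hat m\,\eta+aTR^2=4R^2\,\eta^\top\hat m\,\eta+\tfrac14 .$$
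Hence
$$\hat m\succeq I_k/(8R^2). \tag{4.5}$$

*Step 4: no spurious directions.* Take $m'=(1+\beta)\hat m$, whose trace is at most $T$. By (4.5), the condition $q_{m'}(z,z')\le1$ forces $|z-z'|\le\sqrt8R$ and $|z|\le\sqrt{8/a}\,R$. All such pairs lie in $B_{R_1}$ and are admissible for $\hat m$.

Thus $\omega(m')$ is finite, and it cancels when we take the supremum of (4.4) over these pairs. What remains is
$$\operatorname{tr}(P_\perp\hat M)=\operatorname{tr}\hat M-\operatorname{tr}\hat m\le\beta\operatorname{tr}\hat m+\frac{2\beta\tau}\gamma\le3\beta T=\frac{\epsilon^2}{16R^2}.$$
By the Courant–Fischer theorem, the $k$-th eigenvalue of $\hat M$ is at least $1/(8R^2)$ and the $(k+1)$-st is at most $1/(16R^2)$. So exactly $k$ vectors are returned.

Finally, $\hat M\succeq\hat U\hat U^\top/(8R^2)$ gives
$$\|P_\perp\hat U\|_F^2\le8R^2\operatorname{tr}(P_\perp\hat M)\le\epsilon^2/2 .\qquad∎$$

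### 4.4. Proof of Theorem 3.5 (Heavy-Tailed Marginals)

Shifting $Y$ only rescales the objective, so we may assume $y_0=0$. Write $\hat L(M)$ for the objective in (3.1). Put $C_\lambda=\mathbb Ee^{\lambda\varepsilon}$ and $\xi_i=e^{\lambda\varepsilon_i}/C_\lambda$.

Let $\beta=\epsilon/3$ and $t_1=3R/\beta$. By the tail condition, we can fix $t$ such that
$$4e^{-t^2/(2t_1^2)}\le\pi_0:=\pi(2t)/16 .$$
Then fix $\lambda>0$ with $e^{\lambda\tau}\pi_0>2K^2/\delta$.

Only points with $|U^\top X|>R$ contribute to $\hat L(UU^\top)$, and $f\le0$ at those points. Hence $\mathbb E\hat L(UU^\top)\le C_\lambda K^2$. With probability at least $1-\delta/2$, we have $\hat L(UU^\top)\le2C_\lambda K^2/\delta$.

Apply (4.1) to the sets $\{x:U^\top x\in\mathcal B,\ |v^\top x|\ge t\}$ for $v\in\mathbb R^d$, together with the whole space. For $n\ge Cd$, with probability at least $1-\delta/2$, all deviations are at most $\pi_0$. In particular $\frac1n\sum_i\xi_i\le2$.

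Suppose that a feasible $M$ has $\operatorname{tr}(P_\perp M)\ge\beta^2$. Let $A=P_\perp MP_\perp/\operatorname{tr}(P_\perp M)$ and draw $v\sim N(0,A)$. Then $v\perp\mathrm{col}(U)$, $\mathbb E|v|^2=1$ and $\mathbb E|v|^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(|v|\ge1/2)\ge3/16$. Also, for every $x$,
$$\mathbb P_v(|v^\top x|\ge t)\le\mathbf 1\{\|x\|_A\ge t_1\}+2e^{-t^2/(2t_1^2)} .$$
Averaging over $v$, we get
$$\frac1n\sum_i\xi_i\mathbf 1\{U^\top X_i\in\mathcal B,\ \|X_i\|_A\ge t_1\}\ \ge\ 3\pi_0-\pi_0-\pi_0=\pi_0 .$$
Since $M\preceq I$, each index counted here has $\|X_i\|_M\ge\beta t_1-R=2R$. Thus
$$\hat L(M)\ge C_\lambda e^{\lambda\tau}\pi_0>\hat L(UU^\top),$$
and $M$ is not a solution.

Any solution $\hat M$ therefore satisfies $\|\hat M-UU^\top\|_F^2\le2\operatorname{tr}(P_\perp\hat M)\le2\beta^2$. The matrix $\hat U\hat U^\top$ is a nearest rank-$k$ projection to $\hat M$. Hence $\|\hat U\hat U^\top-UU^\top\|_F\le2\sqrt2\beta\le\epsilon$. ∎

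### 4.5. Proof of Theorem 3.6 (Refinement)

We will choose a small constant $\epsilon_1$ and then a smaller constant $\epsilon_0$. The constants in the bias bounds below do not depend on these two. Half of the labeled sample is used to construct $V_0$ and $\psi$, and we condition on the success of both.

*Step 1: normalization.* By Assumption 1, $\mathbb E[\tanh Y\mid X]=h(f(U^\top X))$, where $h(u)=\mathbb E\tanh(u+\varepsilon)$. We have $|h|,|h'|,|h''|\le1$, and $h'$ is bounded below on bounded sets.

Rotate $U$ and $f$ so that $\|U-V_0\|_F\le\epsilon_0$. Then $U(V_0^\top U)^{-1}=V_0+D_*$ with $D_*\in\mathcal D$, and
$$\mathbb E[\tanh Y\mid X]=f_*\big((V_0+D_*)^\top X\big),\qquad f_*(z)=h\big(f(U^\top V_0z)\big).$$
By (2.1), every directional derivative of $f$ has size at least $\tau/(2R)$ somewhere in $B_R$. With the $C^2$ bound, this gives $\int_Q\nabla f_*\nabla f_*^\top\succeq cI$ for small $\epsilon_0$.

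Since $f_*$ is bounded and locally $C^2$, for $z\in3Q$ and all $w$ we have
$$|f_*(z+w)-f_*(z)-\nabla f_*(z)^\top w|\le C\min(|w|,|w|^2). \tag{4.6}$$

*Step 2: the pilot gradient.* Fix a small $u>0$. At each node $z\in u\mathbb Z^k\cap3Q$, average $\tanh Y$ over fresh points with $|V_0^\top X-z|\le u^2$. This event has probability at least $cu^{2k}$. By (4.6) and Cauchy–Schwarz, the conditional mean is within $C(u^2+\epsilon_0u^{-k})$ of $f_*(z)$.

Take $\epsilon_0\le u^{k+2}$. With a constant number of samples, all the averages are accurate to $Cu^2$ with probability at least $1-\delta/3$. Let $\psi$ be the vector of forward difference quotients at the nearest node. Then $\sup_Q|\psi-\nabla f_*|\le Cu\le\epsilon_1$ for small $u$.

*Step 3: the mean of an update.* Fix $D\in\mathcal D$ and a cell side $b\le\epsilon_1$. Put $V=V_0+D$ and $H=D_*-D$. Let $p_c$ be the probability of cell $c$, and let $\bar x_c$ and $\Sigma_c$ be the conditional mean and covariance of $X$ in that cell. Define
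$$\Psi=\sum_cp_c\,\Pi\operatorname{Cov}(X,\tanh Y\mid c)\,\psi_c^\top,\qquad\mathcal LH=\sum_cp_c\,\Pi\Sigma_cH\psi_c\psi_c^\top .$$
On a cell $c$ with center $z_c$, (4.6) gives
$$\mathbb E[\tanh Y\mid X]=f_*(z_c)+\psi_c^\top H^\top X+e(X),\qquad|e(X)|\le C\big(b+\epsilon_1|H^\top X|+|H^\top X|^{3/2}\big).$$
Pair $\Psi-\mathcal LH$ with a matrix of unit Frobenius norm, and use Cauchy–Schwarz and Assumption 4(2). This yields
$$\|\Psi-\mathcal LH\|_F\le C\big(b+(\epsilon_1+\sqrt{\epsilon_0})\|H\|_F\big). \tag{4.7}$$

The operator $\mathcal L$ is self-adjoint on $\{W:V_0^\top W=0\}$, and
$$\langle W,\mathcal LW\rangle=\sum_cp_c\operatorname{Var}\big((W\psi_c)^\top X\mid c\big)\le C_1\|W\|_F^2 .$$
For a unit vector $\theta\perp\mathrm{col}(V_0)$, the matrix $[V,\theta]$ has singular values in $[1/2,2]$. By Assumption 4(3), the law of $(V^\top X,\theta^\top X)$ then dominates a constant times Lebesgue measure on $Q\times[-1,1]$. Hence both $p_c$ and $p_c\operatorname{Var}(\theta^\top X\mid c)$ are at least a constant times $b^k$.

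Take $\theta$ parallel to $W\psi_c$ and sum over the cells. Using $\int_Q\nabla f_*\nabla f_*^\top\succeq cI$, we get $\langle W,\mathcal LW\rangle\ge c_1\|W\|_F^2$ for small $\epsilon_1$.

Set $\alpha=1/C_1$ and $\varrho=1-c_1/(2C_1)$. For small enough $\epsilon_0$ and $\epsilon_1$, (4.7) gives
$$\|D+\alpha\Psi-D_*\|_F\le\varrho\,\|D-D_*\|_F+Cb. \tag{4.8}$$

*Step 4: the fluctuation of an update.* Let the batches have sizes $n'\le N'$. Choose $b\asymp(\log N'/N')^{1/k}$ so that the cells tile $Q$ and $N'p_c\ge\log N'$ for all $c$.

Given the unlabeled batch, $\hat\Psi$ is an average of i.i.d. terms. Since $\mathbb E|\hat x_c|^2\le\mathbb E[|X|^2\mid c]$, its total variance is at most $Cd/n'$ on average. Its conditional mean is
$$\Psi+\sum_cp_c\,\mathbb E[\tanh Y\mid c]\,\Pi(\bar x_c-\hat x_c)\psi_c^\top .$$
Given the unlabeled cell counts $N_c$, the terms from nonempty cells are independent and centered. We also have
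$$\mathbb E[N_c^{-1};N_c\ge1]\le\frac2{N'p_c},\qquad\mathbb P(N_c=0)\le\frac1{N'} .$$
Treating the empty cells by Cauchy–Schwarz, the mean squared norm of the sum is at most
$$\frac C{N'}\sum_cp_c\big(\operatorname{tr}\Sigma_c+|\bar x_c|^2\big)\le\frac{Cd}{N'} .$$
Altogether, $\mathbb E\|\hat\Psi-\Psi\|_F^2\le Cd/n'$.

*Step 5: iteration.* Set
$$t_*=\Big\lceil\frac{\log(n/d)}{2\log(1/\varrho)}\Big\rceil,\qquad w_t=\tfrac12(1-\sqrt\varrho)\,\varrho^{(t_*-t)/2}.$$
Round $t$ uses $\lfloor w_tn\rfloor$ labeled and $\lfloor w_tN\rfloor$ unlabeled points. We have $\sum_tw_t\le1/2$ and $w_tn\ge cn^{3/4}$. So all batches are nonempty, and $b_t\le\epsilon_1$ when $n$ exceeds a constant.

Let $e_t=(\mathbb E\|D_t-D_*\|_F^2)^{1/2}$. Projection onto $\mathcal D$ does not increase the distance to $D_*$. By (4.8) and Step 4,
$$e_t\le\varrho\,e_{t-1}+\frac C{w_t}\left[\sqrt{\frac dn}+\Big(\frac{\log N}N\Big)^{1/k}\right].$$
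Now $\varrho^{t_*}\le\sqrt{d/n}$ and $\sum_t\varrho^{t_*-t}/w_t\le C$. Hence $e_{t_*}$ is at most a constant times the bracket. Since $\mathrm{dist}(\hat U,U)\le C\|D_{t_*}-D_*\|_F$, Markov's inequality completes the proof. ∎

### 4.6. Proof of Theorem 3.8 (Lower Bounds)

Put $\ell=8p$. We construct laws $P_U$ of a triple $(S,G,Y)$ and set $X=SG$. Queries may depend on the whole triple, which only helps the algorithm.

In each case there is a reference law $P_0$, free of $U$, under which $S,G,Y$ are independent and $G\sim N(0,I_d)$. The likelihood ratio $\Lambda_U=dP_U/dP_0$ will have the following property:

> $(*)$ $\mathbb E_0\Lambda_U^2\le C$. For fixed $(S,Y)$, the function $\Lambda_U-1$ depends only on $U^\top G$ and is orthogonal, under the Gaussian law, to all polynomials of degree at most $\ell$.

*Property $(*)$ implies hardness.* Random selection gives $e^{c\sqrt d}$ frames that satisfy $\|U^\top U'\|_{\rm op}\le d^{-1/4}$ pairwise. For large $d$ they are at distance greater than $1$ from each other. Expanding in Hermite polynomials gives, for distinct frames,
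$$|\mathbb E_0(\Lambda_U-1)(\Lambda_{U'}-1)|\le Cd^{-(\ell+1)/4}=Cd^{-2p-1/4}.$$
Suppose that a query $\phi$ has $|\mathbb E_U\phi-\mathbb E_0\phi|>d^{-p}$ for $j$ of the frames. Cauchy–Schwarz, applied to $\phi$ and a signed sum of the corresponding $\Lambda_U-1$, gives
$$j^2d^{-2p}\le Cj+Cj^2d^{-2p-1/4}.$$
So $j\le2Cd^{2p}$ for large $d$.

Let the oracle answer $\mathbb E_0\phi$ whenever that answer is valid. Fix the algorithm's random seed. After $s$ queries, the transcript is the same for all but $2Csd^{2p}$ of the frames, and the common output is correct for at most one of them. Averaging over seeds and frames gives $s\ge e^{c'\sqrt d}$.

*Construction for (a).* Let $\chi:\mathbb R\to[0,1]$ be smooth, nonzero and $1$-periodic, with $\chi=0$ on $[-1/4,1/4]$. Let $f(z)=\chi(Lz)$ for a large integer $L$.

Fix a value $s\ge s_0:=\inf\operatorname{supp}S>0$, and put $\Delta=1/(Ls)$. With $\varphi$ the standard normal density, define for $\vartheta\in[0,1)$
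$$\mu_{s,\vartheta}=\Delta\sum_{z\in\Delta(\mathbb Z+\vartheta)}\varphi(z)\,\delta_z .$$
These measures have two properties:

- $\int_0^1\mu_{s,\vartheta}\,d\vartheta=N(0,1)$;
- $f(sz)=\chi(\vartheta)$ for $\mu_{s,\vartheta}$-almost every $z$.

Integrals against $\mu_{s,\vartheta}$ are Riemann sums. As $L\to\infty$, its moments of orders $0,\dots,\ell$ therefore tend to the Gaussian ones, uniformly in $s\ge s_0$ and $\vartheta$. Likewise, the Gram matrix $(\int_{[-1,1]}z^{i+j}\,d\mu_{s,\vartheta})_{0\le i,j\le\ell}$ tends uniformly to a positive definite limit.

For large $L$, solving the linear system with this Gram matrix gives a polynomial $w_{s,\vartheta}$ of degree at most $\ell$, with $|w_{s,\vartheta}|\le1/2$ on $[-1,1]$, such that
$$\nu_{s,\vartheta}=\big(1+w_{s,\vartheta}\mathbf 1_{[-1,1]}\big)\mu_{s,\vartheta}$$
is a probability measure whose first $\ell$ moments are exactly Gaussian.

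For a unit vector $U$, define $P_U$ as follows. Draw $S$ and an independent uniform $\vartheta$. Draw $U^\top G\sim\nu_{S,\vartheta}$, and let $P_\perp G$ be an independent standard Gaussian vector on the orthogonal complement. Set
$$Y=\chi(\vartheta)+\varepsilon=f(U^\top X)+\varepsilon .$$
Then $\frac12Q_S\le P_X\le\frac32Q_S$.

Let $P_0$ have the same law of $(S,Y)$ as $P_U$. Since $0\le f\le1$, we have $\Lambda_U\le\frac32e^{|Y|+1}$, which gives the moment bound in $(*)$. Given $(S,Y)$, the law of $U^\top G$ is a mixture of the measures $\nu_{S,\vartheta}$, which gives the orthogonality.

*Construction for (b).* Take $S\equiv1$ and $f(z)=\chi(Lz)\mathbf 1\{|z|\le L\}$. This link is smooth because $\chi$ vanishes near the integers.

Delete the atoms of $\mu_{1,\vartheta}$ outside $[-L,L]$. For those $\vartheta$ within $1/4$ of an integer, add the measure $2\varphi(z)\mathbf 1\{|z|>L\}\,dz$. The two listed properties persist, and so do the limits as $L\to\infty$. The rest of the construction is unchanged.

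*Construction for (c).* Let $f(z)=c\operatorname{Re}(z_1+\mathrm iz_2)^{\ell+1}e^{-|z|^2}$, with $c$ chosen so that $|f|\le1$. Let $G$ be standard Gaussian, and let $Y\in\{\pm1\}$ have conditional mean $f(U^\top X)$. Under $P_0$, let $Y$ be a uniform sign.

Then $\Lambda_U-1=Yf(SU^\top G)$, which is bounded. For fixed $(S,Y)$ it has angular frequency $\ell+1$, whereas polynomials of degree at most $\ell$ have angular frequencies at most $\ell$. So $(*)$ holds. ∎

## References

[1] G. Yuan, M. Xu, S. Kpotufe and D. Hsu, *Efficient estimation of the central mean subspace via smoothed gradient outer products*, arXiv:2312.15469.

[2] K.-C. Li, *Sliced inverse regression for dimension reduction*, J. Amer. Statist. Assoc., 86 (1991).

[3] R. D. Cook, *SAVE: a method for dimension reduction and graphics in regression*, Comm. Statist. Theory Methods, 29 (2000).

[4] Y. Xia, H. Tong, W. K. Li and L.-X. Zhu, *An adaptive estimation of dimension reduction space*, J. R. Stat. Soc. B, 64 (2002).

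[5] A. Dalalyan, A. Juditsky and V. Spokoiny, *A new algorithm for estimating the effective dimension-reduction subspace*, J. Mach. Learn. Res., 9 (2008).

[6] A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna, *Computational-statistical gaps in Gaussian single-index models*, COLT, 2024.

[7] A. Damian, J. D. Lee and J. Bruna, *The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models*, preprint, 2025.

[8] I. Diakonikolas, G. Iakovidis, D. M. Kane and L. Ren, *Algorithms and SQ lower bounds for robustly learning real-valued multi-index models*, arXiv:2505.21475.

[9] S. Chen and R. Meka, *Learning polynomials in few relevant dimensions*, COLT, 2020.

[10] E. Cornacchia, D. Mikulincer and E. Mossel, *Low-dimensional functions are efficiently learnable under randomly biased distributions*, COLT, 2025.

[11] N. Joshi, H. Koubbi, T. Misiakiewicz and N. Srebro, *Learning single-index models via harmonic decomposition*, preprint, 2025.

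[12] H. Latourelle-Vigeant and T. Misiakiewicz, *Statistical-computational trade-offs in learning multi-index models via harmonic analysis*, arXiv:2602.09959.

[13] I. Diakonikolas, D. M. Kane and M. Ma, *Robust learning of multi-index models under logconcave distributions via weak partial learners*, arXiv:2610.41961.

[14] B. Li, H. Zha and F. Chiaromonte, *Contour regression: a general approach to dimension reduction*, Ann. Statist., 33 (2005).

[15] E. Xing, A. Ng, M. Jordan and S. Russell, *Distance metric learning, with application to clustering with side-information*, NIPS, 2002.

[16] S. Vempala, *Learning convex concepts from Gaussian distributions with PCA*, FOCS, 2010.

[17] V. Vu, J. Cho, J. Lei and K. Rohe, *Fantope projection and selection: a near-optimal convex relaxation of sparse PCA*, NIPS, 2013.

[18] S. Mendelson, *Learning without concentration*, J. ACM, 62 (2015).

[19] Y. Ma and L. Zhu, *A semiparametric approach to dimension reduction*, J. Amer. Statist. Assoc., 107 (2012).

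[20] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao, *Statistical algorithms and a lower bound for detecting planted cliques*, J. ACM, 64 (2017).

[21] I. Diakonikolas, D. M. Kane and A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, FOCS, 2017.

[22] J. Bruna, O. Regev, M. J. Song and Y. Tang, *Continuous LWE*, STOC, 2021.

[23] P. Goldberg and M. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Mach. Learn., 18 (1995).

[24] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
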